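# Robust Forecast Aggregation for Large Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust forecast aggregation seeks the aggregator with the least worst-case regret against an omniscient Bayesian. Guo et al. (2024) compute near-optimal aggregators for two conditionally independent agents and leave open the case of many symmetric agents. We solve the problem for large crowds.

For a binary state and arbitrary linear side information, we show that nature essentially needs only a chain of $O(1/\sqrt\epsilon)$ information structures. This gives a polynomial-time approximation scheme: whatever worst-case loss any aggregator guarantees, ours guarantees within $\epsilon$, using a logarithmic factor more agents. The scheme also certifies its loss. Under standard complexity assumptions, such a certificate requires the extra agents, our running-time exponent, and the binary state.

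When only the agents' average skill $\rho$ is known, we obtain a closed form for any number of states. Extremizing the average forecast by the factor $2/(1+\rho)$ is asymptotically minimax optimal when $1/\rho$ is an odd integer, and is always within $2\rho^3$ of optimal.

## 1 Introduction

Forecasting tournaments, economic surveys and model ensembles pool dozens or thousands of predictions. Whoever pools them rarely knows the forecasters' prior or how their signals are generated. A common practice is to average the forecasts and push the result away from one half.

A large crowd does not make the missing knowledge harmless. Suppose every agent forecasts a 25% or a 75% chance of rain. In one information structure the prior is $3/8$, and the high forecast is given by 10% of agents on dry days and by 50% on rainy days. In another the prior is $5/8$, and these fractions are 50% and 90%. An evenly split crowd then means rain in the first structure and no rain in the second.

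Arieli et al. (2018) showed that, with no restriction on the information structure, such confusions drive the minimax regret to the trivial value $1/4$ as the crowd grows. Guo et al. (2024) therefore developed the continuous part of their algorithmic framework for two agents. They listed many symmetric agents, richer families and biased agents as open directions. Their method enumerates a cover of the family, and such covers are in general exponentially large for crowds.

An aggregator usually knows something, such as a range for the prior or the agents' past scores. This paper determines what a large crowd can achieve under such side information, and how to achieve it efficiently.

### 1.1 Problem, Settings, and Results

**Settings.** Agents are independent conditional on the state, the loss is quadratic, and aggregators are unrestricted.

- **Linear side information.** The state is binary and reports have any finite format. The joint laws of the state and a single report lie in a union of $M$ polytopes.
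- **Known skill.** There are $K$ states and agents report posteriors. On average, an agent's forecast explains at least a fraction $\rho$ of the variance of the state.

**Results.** In the first setting our algorithm runs in time $(M/\epsilon)^{O(1/\sqrt\epsilon)}$ times a fixed polynomial. With $O(\epsilon^{-5/2}\log(M/\epsilon))$ times as many agents, it matches the worst-case loss of every aggregator up to $\epsilon$ (Theorem 5.1). This factor does not depend on the number of possible reports or of agent types. For informative agents, the limiting minimax regret equals the largest value of a chain (Corollary 5.2). Theorem 7.1 gives the hardness results.

In the second setting we obtain an explicit aggregator and an explicit least favorable distribution (Theorem 6.1). Some limiting values for a binary state follow.

| Skill $\rho$ | Optimal extremizing factor | Minimax regret | Regret of averaging |
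|---|---|---|---|
| $1/3$ | $3/2$ | $1/16$ | $1/9$ |
| $1/5$ | $5/3$ | $1/9$ | $4/25$ |
| $1/9$ | $9/5$ | $4/25$ | $16/81$ |

For every $K$, the minimax regret vanishes when $\rho>1/2$ and stays positive when $\rho<1/2$. For a binary state and every $\rho$, a monotone transform of the average is asymptotically optimal (Theorem 6.2).

### 1.2 Framework Overview

**Dimension reduction.** A chain is a sequence of information structures in which state 1 of each looks like state 0 of the next. Every chain gives a lower bound. We prove that short chains are the only obstruction to a low loss.

**Separation.** We label each structure by its polytope and its rounded prior. The chains with a given label sequence form a polytope. Linear programming can therefore find tests that estimate which chains could lead to the observed reports.

**Averaging.** Each chain that passes its tests suggests a lower bound on the forecast. We average these bounds over chain lengths up to $m$, with weights that keep the truncation error at $O(1/m^2)$.

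## 2 Related Work

**Robust aggregation.** The model is due to Arieli et al. (2018). Their many-agent lower bound is built from a particular chain, and our converse shows that this kind of obstruction is complete. Prelec et al. (2017) and Arieli et al. (2020) study when an infinite crowd identifies the state exactly.

Chen, Peng and Tang (2026) give a near-optimal closed form for two agents. Guo, Li and Mu (2026) solve a max-min problem for calibrated forecasts by a linear program over all report profiles, whose number is exponential in the number of agents. Chen, Mueller-Frank and Pai (2021) and Frongillo et al. (2025) avoid impossibility results by asking further questions.

**Extremizing.** Ranjan and Gneiting (2010) show that averages of calibrated forecasts are underconfident. Baron et al. (2014) and Satopää et al. (2014) document the benefit of extremizing, and Lichtendahl et al. (2017) study it in conjugate models with shared information. Neyman and Roughgarden (2022) prove approximation guarantees for extremizing away from a known prior under a substitutes condition. Here the prior is unknown, and the lower bound holds against all aggregators. Our equalizer argument is in the spirit of Hodges and Lehmann (1950).

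**Testing and resource augmentation.** Lemma 5.4 is a version of the Le Cam–Birgé test between convex hypotheses, made algorithmic by Goldenshluger, Juditsky and Nemirovski (2015). Those tests require separated hypotheses. In our problem the report laws possible in the two states overlap, and the difficulty is to choose forecasts consistently on the overlap. The comparison with a smaller crowd follows Bulow and Klemperer (1996).

## 3 Problem Statement

An information structure $\theta$ specifies a prior and conditionally independent signals. For a state $\omega\in\{0,1\}$ and an aggregator $f$ with values in $[0,1]$, let
$$loss(f,\theta)=\mathbb E_\theta(f(\mathbf x)-\omega)^2,\qquad R(f,\theta)=loss(f,\theta)-loss(opt_\theta,\theta).$$
Here $\mathbf x$ is the vector of reports and $opt_\theta$ is the posterior given all signals. We write $R(f,\Theta)=\sup_{\theta\in\Theta}R(f,\theta)$.

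### 3.1 Linear Side Information

There are $k$ groups of $r$ agents, and each report takes one of $N$ values. We identify signals with reports. For truthful agents this leaves the benchmark unchanged.

A *law* is a tuple $P=(P_1,\dots,P_k)$ of distributions on reports, and $\Delta$ is the set of laws. Write
$$\langle P,\phi\rangle=\sum_{i,x}P_i(x)\phi_i(x),\qquad H^2(P,P')=\sum_{i,x}\Big(\sqrt{P_i(x)}-\sqrt{P'_i(x)}\Big)^2.$$
Let $\mu=\Pr[\omega=1]$, and let $P^\omega_i$ be the report distribution in state $\omega$, averaged over group $i$. The *profile* of $\theta$ is the vector $J=((1-\mu)P^0,\ \mu P^1)$.

The side information is a nonempty set $Q$ of profiles with $0<\mu<1$. It is given as a union of $M$ rational polytopes, with encoding length $|Q|$. Truthfulness is the linear constraint
$$(1-x)\,\mu P^1_i(x)=x\,(1-\mu)P^0_i(x).$$
Bounds on the prior, on bias or rounding error, on expected scores and on classifiers' error rates are also linear. Constraints may link different groups.

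Let $\Theta_r$ consist of all structures with profile in $Q$. Let $\Theta_r^{\rm sym}$ consist of those in which the members of each group are identically distributed. Define the minimax loss and regret
$$W_r=\inf_f\sup_{\theta\in\Theta_r}loss(f,\theta),\qquad V_r=\inf_fR(f,\Theta_r),$$
and define $W_r^{\rm sym}$ and $V_r^{\rm sym}$ likewise.

We call $Q$ *informative* if $\zeta=\min_Q H^2(P^0,P^1)>0$. On $\Theta_r^{\rm sym}$, the omniscient posterior $g$ has loss
$$\mathbb E\,g(1-g)\le\tfrac12\mathbb E\sqrt{g(1-g)}=\tfrac12\sqrt{\mu(1-\mu)}\prod_i\Big(\sum_x\sqrt{P^0_i(x)P^1_i(x)}\Big)^r\le\tfrac14e^{-r\zeta/2}.$$
Hence
$$W_r^{\rm sym}-\tfrac14e^{-r\zeta/2}\le V_r^{\rm sym}\le V_r\le W_r.\tag{1}$$
For large informative crowds it therefore suffices to control the loss.

### 3.2 Known Skill

The state is one of the unit vectors $e_1,\dots,e_K$. The loss is $\frac12\|y-\omega\|^2$, which agrees with the loss above when $K=2$. Each of $n$ agents has an arbitrary signal space and reports her posterior $x_i$. Let $\Theta_n(\rho)$ be the family of structures with
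$$\frac1n\sum_i\operatorname{Cov}(x_i)\succeq\rho\operatorname{Cov}(\omega).$$
For a binary state, this says that the Brier skill score $1-\mathbb E(x_i-\omega)^2/(\mu(1-\mu))$ averages at least $\rho$.

## 4 Warm-up: Chains of Information Structures

For $y,y'\in[0,1]$, let
$$\ell_\mu(y,y')=(1-\mu)y^2+\mu(1-y')^2.$$
This is the loss from forecasting $y$ in state 0 and $y'$ in state 1. It is increasing in $y$, decreasing in $y'$, convex in $(y,y')$, and 1-Lipschitz in $\mu$.

**Definition 4.1 (Chain).** A *chain* is a sequence of profiles $J_1,\dots,J_t$, where $J_s$ has prior $\mu_s$ and laws $P^0(J_s),P^1(J_s)$. Its *gap* is $\max_{s<t}H^2(P^1(J_s),P^0(J_{s+1}))$, taken to be 0 if $t=1$. It is *exact* if its gap is 0. Its *value* is
$$\min_{y_0,\dots,y_t\in[0,1]}\ \max_{1\le s\le t}\ \ell_{\mu_s}(y_{s-1},y_s).$$
Let $V_\infty(Q)$ be the supremum of the values of exact chains in $Q$.

**Lemma 4.2.** If a chain in $Q$ has value $v$ and gap at most $g$, then $W_r^{\rm sym}\ge v-\sqrt{rg}$.

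*Proof.* Fix $f$ and consider the symmetric structures of the chain. Let $y_0=0$, and let $y_s$ be the mean of $f$ in state 1 of $J_s$.

Squared Hellinger distance is subadditive over products, and total variation distance is at most $H$. So the report distributions in state 1 of $J_{s-1}$ and state 0 of $J_s$ are within total variation $\sqrt{rg}$. By Jensen's inequality, the loss on $J_s$ is at least $\ell_{\mu_s}(y_{s-1},y_s)-\sqrt{rg}$. ∎

The next lemma lets us ignore long chains. For $m\ge2$, set
$$\sigma_t=\sqrt{\tfrac2{m+1}}\,\sin\tfrac{\pi t}{m+1},\qquad Z=\cos\tfrac\pi{m+1},\qquad \nu_t=\sigma_t\sigma_{t+1}/Z\quad(1\le t<m).$$
We have $\sum_{t=1}^m\sigma_t^2=1$ and $\sigma_{t-1}+\sigma_{t+1}=2Z\sigma_t$, so the weights $\nu_t$ sum to 1.

**Lemma 4.3.** If $\ell_\mu(a_{t-1},b_t)\le\Lambda$ for $t=1,\dots,m$, then
$$\ell_\mu\Big(\sum_t\nu_ta_t,\ \sum_t\nu_tb_t\Big)\le\Lambda/Z^2.$$

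*Proof.* By Cauchy–Schwarz,
$$Z^2\Big(\sum_t\nu_ta_t\Big)^2\le\sum_{t=1}^m\sigma_t^2a_{t-1}^2,\qquad Z^2\Big(\sum_t\nu_t(1-b_t)\Big)^2\le\sum_{t=1}^m\sigma_t^2(1-b_t)^2.$$
Add these inequalities with weights $1-\mu$ and $\mu$. ∎

## 5 Many Conditionally Independent Agents: Linear Side Information

Throughout this section, $1/\epsilon\ge2$ is an integer.

**Theorem 5.1 (Linear Side Information).** There is an integer $C=O(\epsilon^{-5/2}\log(M/\epsilon))$ with the following property. Given $Q$, $r$ and $\epsilon$, Algorithm 1 runs in time $(M/\epsilon)^{O(1/\sqrt\epsilon)}\operatorname{poly}(|Q|,r)$. It outputs a number $\Lambda$ and an aggregator $f$ such that, for every $r'\ge Cr$,
$$\sup_{\theta\in\Theta_{r'}}loss(f,\theta)-\epsilon\ \le\ \Lambda\ \le\ W_r^{\rm sym}+\epsilon.$$
The aggregator can be evaluated within the same time bound, with $r'$ in place of $r$.

**Corollary 5.2 (Large Crowds).**

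1. If $Q$ is informative, then $\lim_rV_r=\lim_rV_r^{\rm sym}=V_\infty(Q)$. This limit can be computed within $\epsilon$ in time $(M/\epsilon)^{O(1/\sqrt\epsilon)}\operatorname{poly}(|Q|)$.
2. For all $r$ outside at most $1+1/(2\epsilon)$ intervals of the form $[a,Ca)$, the algorithm yields $f$ with $R(f,\Theta_r)\le V_r+3\epsilon+\frac14e^{-r\zeta/2}$.

For one group of truthful agents, a crowd of polynomial size already competes with an infinite one.

**Corollary 5.3 (Truthful Agents).** Let $k=1$, and let $Q$ consist of truthful profiles with priors in $[\kappa,1-\kappa]$. For $0<\gamma<\kappa$, let $Q^\gamma$ be the set of truthful profiles whose unconditional report distribution is within $\ell_1$ distance $\gamma$ of one in $Q$. With $O(C\gamma^{-2}\kappa^{-4})$ or more agents, the algorithm achieves regret at most $V_\infty(Q^\gamma)+2\epsilon+\gamma$.

**Proof Sketch.** To keep the loss below $\Lambda$ along a chain, the forecast at its end must be at least some threshold. We would like to test whether the observed law is the end of such a chain. The complement of that event is not convex, so a direct test could need a crowd that grows with $N$. Instead, we test the chain only against those continuations that would raise its value above $\Lambda$. Each of these alternatives is convex.

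### 5.1 Chains with Given Labels Form a Polytope

Set $m=\lceil4/\sqrt\epsilon\rceil$, $\delta=\epsilon^2/(20r)$, $\eta=\delta/(8k)$ and $\Gamma=\eta\mathbb Z\cap[-1,1]$. Define
$$d(P,P')=\sum_{i,x}\max_{z\in\Gamma}\Big[z\big(P_i(x)-P'_i(x)\big)-z^2\big(P_i(x)+P'_i(x)\big)\Big].$$
Consider a coordinate with masses $p,p'$, not both zero. The maximum over $z\in[-1,1]$ is $\frac{(p-p')^2}{4(p+p')}\ge\frac14(\sqrt p-\sqrt{p'})^2$. Restricting to $\Gamma$ costs at most $\eta^2(p+p')/4$. Thus
$$d(P,P')\le\delta\quad\Longrightarrow\quad H^2(P,P')\le4\delta+2k\eta^2\le5\delta.\tag{2}$$
A *$\delta$-chain* is a chain with $d(P^1(J_s),P^0(J_{s+1}))\le\delta$ for all $s$.

Cut each polytope of $Q$ into closed *cells* $Q_c$ on which the prior lies in an interval of length $\epsilon/2$, and let $\mu_c$ be the midpoint of that interval. A *word* is a sequence of at most $m$ cells. There are at most $D=2(2M/\epsilon)^m$ words.

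Let $v(w)$ be the value in Definition 4.1, computed with the priors $\mu_c$ of $w$ and with each $y_s$ restricted to multiples of $\epsilon/4$. Set $v(\varnothing)=0$. Dynamic programming computes $v(w)$, and taking every $y_s=1/2$ shows $v(w)\le1/4$. Each of the two roundings costs at most $\epsilon/4$. So $v(w)$ is within $\epsilon/2$ of the value of any chain through the cells of $w$.

Let $B_w$ be the set of initial laws $P^0(J_1)$ of $\delta$-chains through the cells of $w$, and let $B_\varnothing=\Delta$. Write $|p|$ for the common mass of the $k$ blocks of a vector $p$. For $w=c_1\cdots c_t$, the set $B_w$ is the projection to $p_1$ of the system
$$(p_s,q_s)\in\operatorname{cone}(Q_{c_s}),\qquad|p_1|=1,\qquad|q_s|=|p_{s+1}|,\qquad d(q_s,p_{s+1})\le\delta|q_s|.$$
Indeed, all priors lie in $(0,1)$, so consecutive profiles can be rescaled to have matching masses, and $d$ is positively homogeneous. Since $d$ is a sum of maxima of linear functions, auxiliary variables turn this into a linear system of polynomial size.

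### 5.2 Distant Polytopes Can Be Tested

A *test* is a pair $(\phi,\tau)$ with $\phi\in\Gamma^{kN}$ and $\tau\in\eta\mathbb Z$. With $r'$ agents per group, each agent in group $i$ who reports $x$ contributes $\phi_i(x)$. The test *passes* if the total is at least $r'\tau$. Its *halfspace* is
$$\{P\in\Delta:\langle P,\phi+\phi^2\rangle\ge\tau-\delta/4\}.$$

**Lemma 5.4.** Let $S,B\subseteq\Delta$ be nonempty polytopes, given as projections of linear systems, with $d>\delta$ on $S\times B$. In time polynomial in these systems and $1/\eta$, we can find a test whose halfspace is disjoint from $B$ and which has the following properties. For independent reports with group-average law $P$:

- if $P\in S$, the test fails with probability at most $e^{-r'\delta/4}$;
- if $P$ is outside the halfspace, it passes with probability at most $e^{-r'\delta/4}$.

*Proof.* Let each coordinate of $(\phi,\psi)$ range over the polygon $\operatorname{conv}\{(z,z^2):z\in\Gamma\}$. Then
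$$d(P,P')=\max_{\phi,\psi}\ \langle P,\phi-\psi\rangle-\langle P',\phi+\psi\rangle.$$
By the minimax theorem, a single pair $(\phi,\psi)$ makes this expression exceed $\delta$ on all of $S\times B$. Linear programming finds one.

Since $\psi\ge\phi^2$, we may replace $\psi$ by $\phi^2$. Now round $\phi$ to $\Gamma$. The functions $z\pm z^2$ are 3-Lipschitz on $[-1,1]$, so this costs at most $3k\eta=3\delta/8$. The remaining margin exceeds $\delta/2+\eta$. Hence some $\tau\in\eta\mathbb Z$ satisfies
$$\max_{P'\in B}\langle P',\phi+\phi^2\rangle+\delta/4<\tau\le\min_{P\in S}\langle P,\phi-\phi^2\rangle-\delta/4.$$

Let $X$ be the total of the contributions. Independence and the bound $e^z\le1+z+z^2$ on $[-1,1]$ give
$$\mathbb Ee^{\pm X}\le\exp\big(r'\langle P,\pm\phi+\phi^2\rangle\big).$$
Both claims follow from Markov's inequality. ∎

### 5.3 The Algorithm

**Algorithm 1 (Chain Aggregation).**

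1. Compute $\Lambda=\max\{v(w):B_w\ne\emptyset\}$. Call a word $w$ *heavy* if $v(w)>\Lambda$.
2. Declare the empty word *live*, with no tests and with $A_\varnothing=\Delta$.
3. For each live word $w$ of length less than $m$ and each cell $c$, let
$$S_{wc}=\{P^1(J):J\in Q_c,\ P^0(J)\in A_w\}.$$
If $S_{wc}\ne\emptyset$, declare $wc$ live. In that case, for every $w'$ such that $wcw'$ is a heavy word and $B_{w'}\ne\emptyset$, give $wc$ the test of Lemma 5.4 for $(S_{wc},B_{w'})$. Let $A_{wc}$ be the set of laws in all the halfspaces of these tests.
4. For each live word $w=c_1\cdots c_t$, let $\lambda(w)$ be the least $y_t$ among grid sequences satisfying $\ell_{\mu_{c_s}}(y_{s-1},y_s)\le\Lambda$ for all $s$. In particular, $\lambda(\varnothing)=0$.
5. Given the reports, *accept* a live word if all its tests pass. Let $L_t$ be the largest $\lambda(w)$ among accepted words of length at most $t$. Output $f=\sum_{t=1}^{m-1}\nu_tL_t$.

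**Lemma 5.5.** Every call to Lemma 5.4 is valid, and no live word is heavy. If $wc$ is live, then $\ell_{\mu_c}(\lambda(w),\lambda(wc))\le\Lambda$.

*Proof.* We show by induction that every live word $w$ satisfies
$$A_w\cap B_{w'}=\emptyset\quad\text{whenever }ww'\text{ is a heavy word}.\tag{3}$$
For the empty word, this follows from the definition of $\Lambda$.

Assume (3) for $w$, and let $wcw'$ be a heavy word. Suppose $d(P,P')\le\delta$ for some $P\in S_{wc}$ and $P'\in B_{w'}$. Then the profile $J$ witnessing $P\in S_{wc}$ has $P^0(J)\in A_w\cap B_{cw'}$, contradicting (3). So $d>\delta$ on $S_{wc}\times B_{w'}$. Lemma 5.4 therefore applies, and its halfspaces give (3) for $wc$.

Taking $w'=\varnothing$ and using $d(P,P)=0$ shows that $S_{wc}$ is empty when $wc$ is heavy. Thus $\lambda$ is defined on all live words.

Finally, a sequence attaining $\lambda(wc)$ has next-to-last entry at least $\lambda(w)$, and $\ell_{\mu_c}$ is increasing in its first argument. ∎

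### 5.4 Proof of Theorem 5.1

*Lower bound.* Some $\delta$-chain has value at least $\Lambda-\epsilon/2$. By (2) and Lemma 4.2,
$$W_r^{\rm sym}\ge\Lambda-\epsilon/2-\sqrt{5r\delta}=\Lambda-\epsilon.$$

*Upper bound.* Fix $\theta\in\Theta_{r'}$, with laws $P^0,P^1$ and profile in cell $c$. For $0\le t<m$, let $w_t$ maximize $\lambda$ among the live words $w$ of length at most $t$ with $P^0\in A_w$. The empty word is always a candidate. Then $P^1\in S_{w_tc}$, so $w_tc$ is live. Put
$$a_t=\lambda(w_t),\qquad b_{t+1}=\lambda(w_tc).$$
Lemma 5.5 gives $\ell_{\mu_c}(a_{t-1},b_t)\le\Lambda$ for $t=1,\dots,m$.

In state 0, a live word $w$ with $P^0\notin A_w$ has a test whose halfspace excludes $P^0$. So, except with probability $De^{-r'\delta/4}$, no such word is accepted. In that case $L_t\le a_t$ for all $t$.

In state 1, all the words $w_tc$ are accepted, except with probability $mDe^{-r'\delta/4}$. In that case $L_t\ge b_t$ for all $t$.

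Take $C=\lceil80\epsilon^{-2}\ln(4mD/\epsilon)\rceil$. Then both exceptional probabilities are at most $\epsilon/4$. Lemma 4.3 and $|\mu-\mu_c|\le\epsilon/4$ give
$$loss(f,\theta)\le\frac\Lambda{Z^2}+\frac\epsilon2\le\Lambda+\frac14\tan^2\frac\pi{m+1}+\frac\epsilon2\le\Lambda+\frac{3\epsilon}4.$$
The last step uses $\tan z\le4z/\pi$ on $[0,\pi/4]$. The remaining $\epsilon/4$ covers rounding the weights $\nu_t$ to rationals.

*Running time.* There are at most $D^2$ tests. Their coefficients lie on a fixed grid, so bit lengths do not grow with the length of the word. The set $S_{wc}$ is the projection to $q$ of the linear system
$$(p,q)\in\operatorname{cone}(Q_c),\qquad |q|=1,\qquad p\in\operatorname{cone}(A_w).$$
Hence the algorithm solves $\operatorname{poly}(D)$ linear programs, each of size $\operatorname{poly}(D,|Q|,r)$. ∎

### 5.5 Proofs of the Corollaries

*Proof of Corollary 5.2.* Lemma 4.2 gives $W_r^{\rm sym}\ge V_\infty(Q)$ for all $r$. Fix $\epsilon$, and let $\Lambda_0$ be the largest $v(w)$ over words realized by exact chains. It is computed by the systems of Section 5.1 with $q_s=p_{s+1}$.

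By compactness and (2), a word realized by $\delta$-chains for arbitrarily small $\delta$ is realized by an exact chain. There are finitely many words, so $\Lambda=\Lambda_0$ for all large $r$. Theorem 5.1 now gives
$$V_\infty(Q)\le\liminf_rW_r^{\rm sym}\le\limsup_rW_r\le\Lambda_0+\epsilon\le V_\infty(Q)+3\epsilon/2.$$
Since $\epsilon$ is arbitrary, part 1 follows from (1).

For part 2, the sequence $W_r^{\rm sym}$ is nonincreasing and lies in $[0,1/4]$. So at most $1/(2\epsilon)$ indices $j\ge0$ have $W^{\rm sym}_{C^j}-W^{\rm sym}_{C^{j+2}}>\epsilon$. For any other $j$ and any $r\in[C^{j+1},C^{j+2})$, run the algorithm with parameter $C^j$. Its loss on $\Theta_r$ is at most $W_r^{\rm sym}+3\epsilon$. Now apply (1). ∎

*Proof of Corollary 5.3.* Run the algorithm with $r=\lceil(200/(\gamma\kappa^2))^2\rceil$. We show that any $\delta$-chain of length at most $m$ is close to an exact chain.

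Let $q_t$ be the unconditional report distributions of the chain. Its two conditional laws at step $t$ are $(1-x)q_t/(1-\mu_t)$ and $xq_t/\mu_t$. By (2), consecutive laws are within $\ell_1$ distance $\beta=2\sqrt{5\delta}=\epsilon/\sqrt r$.

The mean report is at least the prior in state 1 and at most the prior in state 0. Hence $\mu_{t+1}\ge\mu_t-\beta$, and $\hat\mu_t=\max_{s\le t}\mu_s$ is within $m\beta$ of $\mu_t$. Put $z_t=\hat\mu_t/(\hat\mu_t+1-\hat\mu_{t+1})$. The denominator lies in $[2\kappa,1]$, so $z_t\in[\kappa,1-\kappa]$. The sequence $z_t$ is nondecreasing, and
$$\sum_x\big|(1-z_t)\,x\,q_t(x)-z_t(1-x)\,q_{t+1}(x)\big|\le2m\beta/\kappa.\tag{4}$$

For each $x$, let $t(x)$ be the first index with $z_t\ge x$, or the last index of the chain if there is none. Set $q'_{t(x)}(x)=q_{t(x)}(x)$. Extend in both directions by
$$(1-z_t)\,x\,q'_t(x)=z_t(1-x)\,q'_{t+1}(x).$$
Forward steps have $x\le z_t$ and backward steps have $x>z_t$. So each step multiplies the existing error by at most 1. It also adds a term of (4) divided by at least $z_t(1-z_t)\ge\kappa/2$. Therefore $\|q'_t-q_t\|_1\le4m^2\beta/\kappa^2$.

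Normalizing $q'_t$ at most doubles this error, and $8m^2\beta/\kappa^2\le\gamma$ because $m\le5/\sqrt\epsilon$. The normalized distributions define an exact chain in $Q^\gamma$ whose priors have moved by at most $\gamma$. Hence $\Lambda\le V_\infty(Q^\gamma)+\gamma+\epsilon/2$, and Theorem 5.1 finishes the proof. ∎

## 6 Many Conditionally Independent Agents: Known Skill

In this section every comparison uses the same number of agents. Let $u$ be the uniform forecast, and let $c_K=(K-1)/(2K)$ be its loss. Let $\bar x$ be the average report, and put $\rho_n=\rho(1-1/n)$.

**Theorem 6.1 (Known Skill).** Let $K\ge2$ and $0<\rho<1$.

1. Let $f^*$ be the Euclidean projection of $u+\frac2{1+\rho_n}(\bar x-u)$ onto the simplex. Then
$$R(f^*,\Theta_n(\rho))\le c_K\Big(\frac{1-\rho_n}{1+\rho_n}\Big)^2.$$
2. For every integer $1\le j<1/\rho$ and every aggregator, some structure in $\Theta_n(\rho)$ with identically distributed agents gives regret at least
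$$c_K\Big(1-\frac1j\Big)\Big(1-\frac1{1+1/\rho-j}\Big)-\frac{K-1}4(1-\rho)^{n/2}.$$
3. If $\rho>1/2$, outputting the state with the largest coordinate of $\bar x$ has regret at most $e^{-2n(\rho-1/2)^2}$.

Put $s=1+1/\rho$. The main term in part 2 equals $c_K\big(1-\frac{s-1}{j(s-j)}\big)$. If $1/\rho$ is an odd integer, the choice $j=s/2$ matches part 1 as $n\to\infty$.

For any $\rho<1/2$, the integer $j$ nearest to $s/2$ satisfies $j<1/\rho$ and $j(s-j)\ge(s^2-1)/4$. So every limit point of the minimax regret lies between
$$c_K\,\frac{1-2\rho}{1+2\rho}\qquad\text{and}\qquad c_K\Big(\frac{1-\rho}{1+\rho}\Big)^2.$$
The lower bound also holds trivially for $\rho\ge1/2$. The two expressions differ by $4c_K/(s^2(s+1))\le2\rho^3$.

For a binary state we close this gap. Let $V(\rho)$ be the supremum of the value in Definition 4.1 over all increasing arithmetic progressions of priors in $(0,1)$ with difference $\rho/(1-\rho)$.

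**Theorem 6.2 (The Average Suffices).** Let $K=2$ and $0<\rho\le1/2$. Every aggregator has worst-case regret at least $V(\rho)-\frac14(1-\rho)^{n/2}$ on $\Theta_n(\rho)$. Some nondecreasing function of $\bar x$ has worst-case regret at most $V(\rho)+2n^{-1/4}$.

**Proof Sketch.** The crowd's average is the image of the state under an operator with spectrum in $[\rho,1]$. The best scalar approximation to its inverse is $2/(1+\rho)$, the classical step size of Richardson iteration. For the lower bound, nature makes the state the last draw from a Pólya urn, and arranges that the reports reveal nothing about the order of the draws.

### 6.1 Extremizing Equalizes the Loss

We prove parts 1 and 3 of Theorem 6.1. For a function $g$ of the state, define
$$T_ig=\mathbb E\big[\mathbb E[g\mid x_i]\,\big|\,\omega\big],\qquad T=\frac1n\sum_iT_i.$$
These operators are self-adjoint contractions on $L^2$ of the prior. Moreover, $\langle g,T_ig\rangle=(\mathbb Eg)^2+\operatorname{Var}(\mathbb E[g\mid x_i])$. The skill condition therefore puts the spectrum of $T$ in $[\rho,1]$.

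Let $\xi=\frac1n\sum_i\mathbb E[g\mid x_i]$. Then $\mathbb E\xi g=\langle g,Tg\rangle$. Conditional independence and convexity give
$$\mathbb E\xi^2=\frac{\langle g,Tg\rangle}n+\|Tg\|^2-\frac1{n^2}\sum_i\|T_ig\|^2\le\frac{\langle g,Tg\rangle}n+\Big(1-\frac1n\Big)\|Tg\|^2.$$
Thus, for any $\alpha$,
$$\mathbb E(\alpha\xi-g)^2\le\langle g,p(T)g\rangle,\qquad p(z)=1-2\alpha z+\alpha^2\Big(\frac zn+\Big(1-\frac1n\Big)z^2\Big).\tag{5}$$
The polynomial $p$ is convex, and $p(1)-p(\rho)=(1-\rho)\alpha\big(\alpha(1+\rho_n)-2\big)$. For $\alpha=2/(1+\rho_n)$, it follows that $p\le p(1)=(\alpha-1)^2$ on $[\rho,1]$.

Apply (5) to each coordinate of $\omega-u$ and sum, using $\frac12\|\omega-u\|^2=c_K$. Projection onto the simplex can only reduce the loss, and regret is at most loss. This proves part 1.

Taking $g$ to be the indicator of a state $e_a$ of positive probability gives $\mathbb E[\bar x_a\mid\omega=e_a]\ge\rho$. By Hoeffding's inequality, $\bar x_a>1/2$ in that state except with probability $e^{-2n(\rho-1/2)^2}$. This proves part 3. ∎

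### 6.2 A Pólya Urn Is Least Favorable

We prove part 2 of Theorem 6.1. Take $\beta\in(0,\infty)^K$ with total $|\beta|=1/\rho-1$. Define $\theta_\beta$ to have prior $\mu=\beta/|\beta|$, with signals drawn independently from $\operatorname{Dirichlet}(\beta+\omega)$.

The density of $\operatorname{Dirichlet}(\beta+e_a)$ relative to $\operatorname{Dirichlet}(\beta)$ is $x_a/\mu_a$. So each signal equals its own posterior and is unconditionally $\operatorname{Dirichlet}(\beta)$. Its covariance is $\operatorname{Cov}(\omega)/(|\beta|+1)$, so $\theta_\beta\in\Theta_n(\rho)$.

For $a\ne b$ we have $\mathbb Ex_ax_b=(1-\rho)\mu_a\mu_b$. The omniscient posterior $g$ therefore has loss
$$\sum_{a<b}\mathbb Eg_ag_b\le\frac12\sum_{a<b}\mathbb E\sqrt{g_ag_b}=\frac12\sum_{a<b}\sqrt{\mu_a\mu_b}\Big(\mathbb E\sqrt{\tfrac{x_ax_b}{\mu_a\mu_b}}\Big)^n\le\frac{K-1}4(1-\rho)^{n/2}.\tag{6}$$

Now start a Pólya urn with weight $A/K$ on each state, where $A=1/\rho-j>0$. Each draw picks a state with probability proportional to its weight and then adds 1 to that weight. Nature makes $j-1$ draws and plays $\theta_\beta$, where $\beta$ is the resulting weight vector. We may take $\omega$ to be draw number $j$.

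The distribution of the reports depends only on $\beta+\omega$, and hence only on the empirical distribution $F$ of all $j$ draws. The draws are exchangeable, so $\mathbb E[\omega\mid F,\mathbf x]=F$. Two distinct draws differ with probability $2c_KA/(A+1)$. Every aggregator thus has expected loss at least
$$\frac12\mathbb E\|\omega-F\|^2=\frac12\big(1-\mathbb E\|F\|^2\big)=c_K\Big(1-\frac1j\Big)\frac A{A+1}.\tag{7}$$
Subtracting (6) completes the proof. ∎

### 6.3 Proof of Theorem 6.2

Write $V=V(\rho)$. For $0<a<1-\rho$, let $\mu(a)=a/(1-\rho)$.

*Lower bound.* Consider the structure $\theta_\beta$ with prior $\mu(a)$. Its reports follow $\operatorname{Beta}(z/\rho,(1-z)/\rho)$, where $z=a$ in state 0 and $z=a+\rho$ in state 1. So $a,a+\rho,a+2\rho,\dots$ index an exact chain. The proof of Lemma 4.2 applies to exact chains on any report space, and together with (6) it gives the bound.

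*A recursive forecast.* Set $h=0$ on $(0,\rho]$. Let $h(a+\rho)$ be the least $y\in[0,1]$ with $\ell_{\mu(a)}(h(a),y)\le V$. Such a $y$ exists: the maximal progression through $a$ has a solution of value at most $V$, and by induction $h$ stays at or below that solution.

*Monotonicity.* Let $\bar h(z)=\sup_{z'\le z}h(z')$. We claim that
$$\ell_{\mu(a)}\big(\bar h(a),\bar h(a+\rho)\big)\le V.\tag{8}$$

Suppose first that $\bar h(a)^2>V$. Take $a'\le a$ with $h(a')^2>V$. Then $(1-h(a'+\rho))^2<V$, so $\ell_\mu(h(a'),h(a'+\rho))$ decreases in $\mu$. It follows that $\ell_{\mu(a)}(h(a'),\bar h(a+\rho))\le V$. Letting $h(a')$ approach $\bar h(a)$ gives (8).

Suppose instead that $\bar h(a)^2\le V$. We show that $h(z')\le h(z)$ for $z'\le z\le a$, by induction on $\lceil z/\rho\rceil$. This is clear if $z'\le\rho$. Otherwise, the affine function $\mu\mapsto\ell_\mu(h(z-\rho),h(z))$ is at most $V$ at $0$ and at $\mu(z-\rho)$. So it is at most $V$ at $\mu(z'-\rho)$. By induction $h(z'-\rho)\le h(z-\rho)$, and the minimality of $h(z')$ gives $h(z')\le h(z)$. Hence $\bar h(a)=h(a)$, and (8) follows.

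*Smoothing.* Extend $\bar h$ by 0 on $(-\infty,0]$ and by 1 on $[1,\infty)$. Then (8) holds for all real $a$, with $\mu(a)$ clipped to $[0,1]$. Let $\tilde h(z)$ be the average of $\bar h$ over $[z-\gamma,z+\gamma]$. This function is nondecreasing and $1/(2\gamma)$-Lipschitz. By convexity and $\rho\le1/2$, it satisfies (8) with $V+2\gamma$ in place of $V$.

Take any $\theta\in\Theta_n(\rho)$ with prior $\mu$, and put $a=(1-\rho)\mu$. The skill condition gives $\mathbb E[\bar x\mid\omega=0]\le a$ and $\mathbb E[\bar x\mid\omega=1]\ge a+\rho$. Also $\operatorname{Var}(\bar x\mid\omega)\le1/(4n)$. So $\tilde h(\bar x)$ has loss at most $V+2\gamma+1/(2\gamma\sqrt n)$. Take $\gamma=n^{-1/4}/2$. ∎

### 6.4 Different Robustness Paradigms

The right amount of extremizing depends on the paradigm. If loss is measured as a ratio to the loss of the prior, plain averaging is asymptotically within $\rho^2$ of optimal, and it needs no knowledge of $\rho$.

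**Proposition 6.3.** On $\Theta_n(\rho)$, the loss of $\bar x$ is at most $(1-\rho)(1-\rho_n)$ times the loss of the prior. No aggregator guarantees a factor below $1-2\rho$.

*Proof.* For the upper bound, apply (5) to the coordinates of $\omega-\mu$ with $\alpha=1$. Here $p(z)=(1-z)(1-z+z/n)$, which decreases on $[\rho,1]$.

For the lower bound, use the urn with $j=\lceil1/\rho\rceil-1$. Given $\beta$, draws $j$ and $j+1$ differ with probability $(1-\rho)(1-\|\mu\|^2)$. So the prior has expected loss $\frac{c_K}{1-\rho}\cdot\frac A{A+1}$. Dividing (7) by this quantity gives $(1-\rho)(1-1/j)\ge1-2\rho$. ∎

## 7 Limits of Efficient Aggregation

Theorem 5.1 computes a certificate $\Lambda$ with
$$W_{Cr}-\epsilon\le\Lambda\le W_r+\epsilon.\tag{9}$$

**Theorem 7.1 (Hardness).**

1. For any constants $C\in\mathbb N$ and $\epsilon<1/8$, computing $\Lambda$ satisfying (9) is NP-hard.
2. Under Gap-ETH, no algorithm computes such a $\Lambda$ in time $g(\epsilon)|Q|^{o(1/\sqrt\epsilon)}$ for any function $g$, however large $C$ is.
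3. For the analogous problem with three states, some constant $\epsilon>0$ makes the task NP-hard, however large $C$ is.

The proofs use $r=1$ and three known results.

- **Label cover** (Arora et al., 1998; Raz, 1998). For every $s>0$ there is a finite label set for which it is NP-hard to distinguish satisfiable systems of two-variable constraints from systems in which at most a fraction $s$ of the constraints can be satisfied.
- **Gap clique** (Chalermsook et al., 2017). Under Gap-ETH there is $c>0$ such that, for every large constant $q$, clique number at most $q$ cannot be distinguished from clique number at least $5q$ in time $O(|G|^{cq})$.
- **Expanders** (see Hoory et al., 2006). For primes $p$, the cubic graphs on $\mathbb Z_p$ joining $a$ to $a\pm1$ and $a^{-1}$, with $0^{-1}=0$, have edge expansion bounded below by a positive constant.

We also use $W_C\le W_1$. To see this, sample one member of each group, apply an aggregator for $\Theta_1$, and average its output over the samples.

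*Proof of part 1.* Take a label cover instance with $s<1/4-2\epsilon$. There is a flag group, a constraint group, and one group per variable, which reports a label. The prior is $1/2$, and every group except the flag has $P_i^0=P_i^1$. There are two kinds of polytope.

- In one polytope the flag reports $\omega$, the constraint group has the uniform law, and the variable groups have arbitrary laws.
- There is one further polytope for each $C$-tuple of constraints and each labeling of their variables that satisfies them all. The flag reports $1-\omega$, and the constraint group has the empirical law of the tuple. The variables involved report the given labels, and the others have arbitrary laws.

Suppose the instance is satisfiable. Let the variable groups report a satisfying labeling. With probability $1/2$, nature uses the first polytope with independent uniform constraints. Otherwise it draws a uniform tuple and has each member of the constraint group report her own entry. The reports are then independent of $\omega$, so $W_C=1/4$.

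Suppose instead that at most a fraction $s$ can be satisfied. With one agent per group, output the flag if the reported labels violate the reported constraint, and its complement otherwise. This errs with probability at most $s$ on the first polytope and never errs on the others. So $W_1\le s$, and (9) separates the two cases. ∎

*Proof of part 2.* Given a graph with clique number $t\ge2$, create one group with binary reports for each vertex. For each vertex $v$, create a polytope with prior $1/2$ in which group $v$ reports $\omega$. The neighbors of $v$ have arbitrary laws with $P_i^0=P_i^1$, and all other groups report 0. Let $v_t$ be the value of a chain of $t$ priors equal to $1/2$.

Adding the vertices of a maximum clique one at a time gives an exact chain, so $W_C\ge v_t$. Conversely, let $y_0,\dots,y_t$ attain $v_t$. With one agent per group, output $y_j$, where $j$ is the clique number of the set of vertices reporting 1. With the neighbors' reports held fixed, changing $\omega$ from 0 to 1 raises $j$ by exactly one. Hence $W_C=W_1=v_t$.

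Apply Lemma 4.3 with $m=t$ and $a_j=b_j=y_j$. Since $\ell_{1/2}(y,y)\ge1/4$, we get $v_t\ge\frac14\cos^2\frac\pi{t+1}$. For an upper bound, space the $y_j$ evenly from $\frac12-\frac1{2t}$ to $\frac12+\frac1{2t}$. Together these give
$$\frac14-\frac{\pi^2}{4t^2}\le v_t\le\frac14-\frac1{4t^2}.$$
Thus (9) with $\epsilon=1/(16q^2)$ distinguishes $t\le q$ from $t\ge5q$. ∎

*Proof of part 3.* Take a label cover instance with $s=1/4$ and $E$ constraints. Choose a prime $p\in[E,2E]$. Assign a constraint to each $a\in\mathbb Z_p$, using each constraint at most twice. Define the permutations $\pi_1(a)=a$, $\pi_2(a)=a+1$ and $\pi_3(a)=a^{-1}$. By expansion, there is a constant $\gamma\in(0,1]$ with $|\bigcup_\omega\pi_\omega(A)|\ge(1+\gamma)|A|$ whenever $|A|\le p/2$.

Create a polytope for each $a$ and each pair of labels satisfying its constraint. The prior is uniform, and a pointer group reports $\pi_\omega(a)$. The two variables report those labels, and the other variables have arbitrary state-independent laws.

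If the instance is satisfiable, a satisfying labeling and a uniform $a$ make the reports independent of the state. So $W_C=1/3$.

Otherwise, each labeling satisfies the constraints of a set $A\subseteq\mathbb Z_p$ with $|A|\le p/2$. The fractional form of Hall's theorem gives distributions $y_b$ on the three states, one for each $b\in\mathbb Z_p$, such that
$$\sum_\omega y_{\pi_\omega(a)}(\omega)\ge1+\gamma\qquad\text{for all }a\in A.$$
On seeing this labeling and pointer $b$, output $u+\frac\gamma2(y_b-u)$. The labeling is independent of $\omega$, and the true $a$ lies in $A$. Expanding the square gives
$$W_1\le\frac13-\frac{\gamma^2}6+\frac{\gamma^2}{12}=\frac13-\frac{\gamma^2}{12}.$$
Any $\epsilon<\gamma^2/24$ separates the two cases. ∎

## 8 Conclusion and Discussion

For a large crowd and a binary state, robust aggregation reduces to short chains of confusable information structures. Linear programming can search these chains without a cover of the family. When only the crowd's skill is known, the minimax analysis justifies the practice of averaging and then extremizing, and it specifies how much to extremize.

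Three questions remain. First, our hardness results concern the certificate, and they use many groups and reports that are not posteriors. They leave open whether one group of truthful agents admits an efficient scheme at every crowd size with no extra agents. Second, in Theorem 5.1 the passage from loss to regret costs the omniscient loss in (1), which is negligible only when the crowd is jointly informative. Third, the aggregator of Theorem 6.1 needs $\rho$, and the exact price of adapting to an unknown skill is open.

## References

- Arieli, Babichenko, Smorodinsky (2018). Robust forecast aggregation. *PNAS*.
- Arieli, Babichenko, Smorodinsky (2020). Identifiable information structures. *Games and Economic Behavior*.
- Arora, Lund, Motwani, Sudan, Szegedy (1998). Proof verification and the hardness of approximation problems. *JACM*.
- Baron, Mellers, Tetlock, Stone, Ungar (2014). Two reasons to make aggregated probability forecasts more extreme. *Decision Analysis*.
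- Bulow, Klemperer (1996). Auctions versus negotiations. *American Economic Review*.
- Chalermsook, Cygan, Kortsarz, Laekhanukit, Manurangsi, Nanongkai, Trevisan (2017). From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. *FOCS*.
- Chen, Mueller-Frank, Pai (2021). The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666.
- Chen, Peng, Tang (2026). Prior-agnostic robust forecast aggregation. arXiv:2604.24517.
- Frongillo, Monroe, Neyman, Waggoner (2025). Robust forecast aggregation via additional queries. arXiv:2512.05271.
- Goldenshluger, Juditsky, Nemirovski (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics*.
- Guo, Hartline, Huang, Kong, Shah, Yu (2024). Algorithmic robust forecast aggregation. arXiv:2401.17743.
- Guo, Li, Mu (2026). Robust aggregation of calibrated forecasts. arXiv:2606.31020.
- Hodges, Lehmann (1950). Some problems in minimax point estimation. *Annals of Mathematical Statistics*.
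- Hoory, Linial, Wigderson (2006). Expander graphs and their applications. *Bulletin of the AMS*.
- Lichtendahl, Grushka-Cockayne, Jose, Winkler (2017). Bayesian ensembles of binary-event forecasts: when is it appropriate to extremize or anti-extremize? arXiv:1705.02391.
- Neyman, Roughgarden (2022). Are you smarter than a random expert? The robust aggregation of substitutable signals. *EC*.
- Prelec, Seung, McCoy (2017). A solution to the single-question crowd wisdom problem. *Nature*.
- Ranjan, Gneiting (2010). Combining probability forecasts. *JRSS B*.
- Raz (1998). A parallel repetition theorem. *SIAM Journal on Computing*.
- Satopää, Baron, Foster, Mellers, Tetlock, Ungar (2014). Combining multiple probability predictions using a simple logit model. *International Journal of Forecasting*.
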